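\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Nor}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Elementary error analysis for the Jordan chain\\ of a $2\times2$ block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the error bound of Hern\'andez, Pick and Johnson for
their Jordan-chain algorithm. The input is within $O(\eps)$ of a matrix $A_0$
whose eigenvalue of interest has a single Jordan block, of size $2\times2$.
The bound says that, once the inverse iterations have converged to the two
nearby eigenvalues, the normalized output equals the Jordan chain of $A_0$ up
to a common phase and an $O(\eps)$ error. Our proof writes one quadratic
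identity, for one vector, in a Jordan basis of $A_0$. It needs no Puiseux
series, no perturbation theorem for invariant subspaces, and no auxiliary
defective matrix.
\end{abstract}

\section{Introduction}

In this paper, we simplify the error analysis of the algorithm of Hern\'andez,
Pick and Johnson~\cite{HPJ}, which computes Jordan chains of large matrices
near exceptional points. As in that work, $A_0\in\C^{n\times n}$ has an
eigenvalue $\lambda_0$ of algebraic multiplicity two and geometric
multiplicity one. Its other eigenvalues may have any Jordan structure. The
eigenvector $x_0$ and Jordan vector $j_0$ are determined, up to a common
phase, by
\begin{equation}\label{eq:chain}
 A_0x_0=\lambda_0x_0,\qquad A_0j_0=\lambda_0j_0+x_0,\qquad
 \|x_0\|=1,\qquad x_0^*j_0=0 .
\end{equation}
The algorithm sees only a matrix $A_\eps=A_0+O(\eps)$, whose eigenvectors
typically approximate $x_0$ to no better than order $\eps^{1/2}$. The main
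theorem of~\cite{HPJ} states that it nevertheless recovers $x_0$ and $j_0$
with error $O(\eps)$.

The original proof has four stages. It uses Puiseux series to approximate the
invariant subspace of $A_0$ by that of $A_\eps$, and deduces that the two have
nearby bases. It then replaces the projected matrix by a defective $2\times2$
matrix, whose chain is controlled through a parametrization of all such
matrices. Finally, it lifts the estimate back to $\C^n$. The first stage
divides by a Puiseux coefficient, which can vanish. As noted in~\cite{HPJ},
one may appeal instead to the perturbation theory of invariant subspaces,
which rests on contour integrals~\cite[Ch.~II]{Kato} or on a quadratic matrix
equation (see~\cite[Sec.~2]{Xu}). That replaces the first two stages by a
general theorem and leaves the other two.

Our proof uses none of these stages. The inverse iterations produce a vector
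$u_2$ that is annihilated by a quadratic polynomial in $A_\eps$
(Sec.~\ref{sec:subspace}), and the output is the pair
$((A_\eps-\lambda_\eps)u_2,\,u_2)$ after normalization, where $\lambda_\eps$
is the mean of the two roots. The same polynomial in $A_0$ annihilates $u_2$
up to $O(\eps)$, and the three components of this relation give the theorem
(Sec.~\ref{sec:chain}). The only tools are the Jordan form of the fixed matrix
$A_0$ and compactness. We assume neither genericity nor continuity of $A_\eps$
in $\eps$. As in~\cite{HPJ}, the analysis is in exact arithmetic and starts
from converged iterations. Stopping tolerances are treated in
Sec.~\ref{sec:implementation}.

Several ingredients have appeared before. Mailybaev~\cite[Thm.~3.2]{Mailybaev}
generates the chain of an exactly defective matrix from one vector, by powers
of the matrix shifted by the mean eigenvalue. He also remarks, in the
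framework of versal deformations, that the result is as accurate as the
location of the defective matrix. The stability of the mean of an eigenvalue
cluster is classical; see~\cite[Ch.~II]{Kato} and the history in~\cite{Zeng}.
Zeng~\cite{Zeng} obtains first-order accuracy for a different, least-squares
method, and his Lemma~2 isolates the eigenvalue variation in the linearized
chain equations by applying a power of $A_0-\lambda_0$. Evaluating the
characteristic polynomial of one matrix at another is an old device for
solving Sylvester equations~\cite{Jameson}. Our contribution is to observe
that one use of this device bounds the errors in the vector and in the
eigenvalue together, and that these two bounds suffice. No result of the cited
works is used in the proof.

\section{Describing the invariant subspace}\label{sec:subspace}

In this section, we record what the iterations deliver. Norms are Euclidean, a
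scalar added to a matrix means that multiple of the identity, and all limits
and $O(\cdot)$ bounds refer to $\eps\to0$ with $A_0$ fixed.

Algorithms~1 and~2 of~\cite{HPJ} are two implementations of the same step.
Each finds a unit eigenvector $u_1$ of $A_\eps$, and then a unit eigenvector
$u_2\perp u_1$ of $(I-u_1u_1^*)A_\eps$. With $s_{ik}=u_i^*A_\eps u_k$, this
means that
\begin{equation}\label{eq:schur}
 A_\eps u_1=s_{11}u_1,\qquad A_\eps u_2=s_{12}u_1+s_{22}u_2 .
\end{equation}
The eigenvalues selected are those near $\lambda_0$, by which we mean only
that
\begin{equation}\label{eq:near}
 s_{11}\to\lambda_0,\qquad s_{22}\to\lambda_0 .
\end{equation}
No rate is assumed, and $s_{11}=s_{22}$ is allowed. It is enough that both lie
in a fixed closed disk containing no eigenvalue of $A_0$ other than
$\lambda_0$: they are roots of $\det(A_\eps-z)$, so their limit points are
roots of $\det(A_0-z)$.

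By Eq.~\eqref{eq:schur}, $(A_\eps-s_{22})u_2$ is a multiple of $u_1$, and
therefore
\begin{equation}\label{eq:quadratic}
 (A_\eps-s_{11})(A_\eps-s_{22})u_2=0 .
\end{equation}
This is the identity on which the proof rests.

\section{Bounding the error in the Jordan chain}\label{sec:chain}

In this section, we recall the last step of the computation and prove the
error bound. Algorithm~3 of~\cite{HPJ} sets
\begin{equation}\label{eq:algorithm}
 \lambda_\eps=\frac{s_{11}+s_{22}}2,\qquad
 \gamma=\frac{s_{22}-s_{11}}{2s_{12}},\qquad
 (x_\eps,j_\eps)=\Nor\Bigl(u_1+\gamma u_2,\ \frac{u_2}{s_{12}}\Bigr).
\end{equation}
Here $\Nor$ imposes the normalization in Eq.~\eqref{eq:chain} by the two
operations that preserve Jordan chains, a common rescaling and the addition of
a multiple of $x$ to $j$:
\[
 \Nor(x,j)=\frac1{\|x\|}\Bigl(x,\ j-\frac{x^*j}{x^*x}\,x\Bigr),\qquad x\ne0 .
\]
Multiplying both arguments of $\Nor$ by a nonzero scalar changes its value
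only by a phase. Since $s_{12}(u_1+\gamma u_2)=(A_\eps-\lambda_\eps)u_2$ by
Eq.~\eqref{eq:schur}, we have, whenever $s_{12}\neq0$,
\begin{equation}\label{eq:output}
 (x_\eps,j_\eps)=\frac{|s_{12}|}{s_{12}}\,
 \Nor\bigl((A_\eps-\lambda_\eps)u_2,\ u_2\bigr).
\end{equation}

The following is Theorem~1 of~\cite{HPJ}, with its conventions written out and
the eigenvalue estimate included.

\begin{theorem}\label{thm:main}
Let the eigenvalue $\lambda_0$ of $A_0$ have a single Jordan block, of size
$2\times2$, with chain $x_0,j_0$ as in Eq.~\eqref{eq:chain}. Let
$\|A_\eps-A_0\|=O(\eps)$, and let $u_1,u_2$ be orthonormal vectors satisfying
Eqs.~\eqref{eq:schur} and~\eqref{eq:near}. Then $s_{12}\ne0$ for small $\eps$,
and there are scalars $\omega_\eps$ of modulus one such that
\[
 |\lambda_\eps-\lambda_0|=O(\eps),\qquad
 \|x_\eps-\omega_\eps x_0\|=O(\eps),\qquad
 \|j_\eps-\omega_\eps j_0\|=O(\eps).
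\]
\end{theorem}

\begin{proof}
Subtracting $\lambda_0$ from both matrices, we may take $\lambda_0=0$. The
Jordan form gives a fixed decomposition $\C^n=\C j_0\oplus\C x_0\oplus W$, in
which $A_0$ maps $W$ bijectively onto itself. Write
\[
 u_2=aj_0+bx_0+w,\qquad w\in W;
\]
the components $a,b,w$ depend on $\eps$ and are bounded. Put $d=s_{11}s_{22}$.
Replacing $A_\eps$ by $A_0$ in Eq.~\eqref{eq:quadratic} gives
$(A_0^2-2\lambda_\eps A_0+d)u_2=O(\eps)$. The components of this relation
along $W$, $j_0$ and $x_0$ are
\begin{equation}\label{eq:components}
 (A_0^2-2\lambda_\eps A_0+d)\,w=O(\eps),\qquad
 ad=O(\eps),\qquad
 bd-2a\lambda_\eps=O(\eps).
\end{equation}

Since $\lambda_\eps,d\to0$, the operator in the first relation tends to
$A_0^2$, which is invertible on $W$. Hence $w=O(\eps)$, and so
$A_0u_2=ax_0+O(\eps)$. Also $A_0u_1=s_{11}u_1+O(\eps)\to0$. It follows that
$a$ stays away from zero, for otherwise a limit point of $(u_1,u_2)$ would be
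an orthonormal pair in the line $\ker A_0$. So does $s_{12}$, because
$|s_{12}|=\|(A_\eps-s_{22})u_2\|=|a|+o(1)$.

The second relation in Eq.~\eqref{eq:components} now gives $d=O(\eps)$, and
then the third gives $\lambda_\eps=O(\eps)$. Consequently
\[
 \bigl((A_\eps-\lambda_\eps)u_2,\ u_2\bigr)=(ax_0,\ aj_0+bx_0)+O(\eps).
\]
For small $\eps$, both pairs lie in a fixed compact subset of $\{x\ne0\}$, on
which the smooth map $\Nor$ is Lipschitz. It sends the left pair to
$(x_\eps,j_\eps)$ up to a phase, by Eq.~\eqref{eq:output}, and the right pair
to $(a/|a|)(x_0,j_0)$.
\end{proof}

\section{Implementation}\label{sec:implementation}

In this section, we explain what the conventions of Theorem~\ref{thm:main}
mean for a computation, and why they are needed.

The phase cannot be omitted unless it is fixed by some rule, because replacing
$u_1$ by $e^{i\theta}u_1$ multiplies both output vectors by $e^{i\theta}$. One
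such rule is to require $r^*x_0>0$ and $r^*x_\eps>0$ for a fixed vector $r$
not orthogonal to $x_0$. Then $r^*x_\eps=\omega_\eps r^*x_0+O(\eps)$ forces
$\omega_\eps=1+O(\eps)$, and the conclusion takes the form printed
in~\cite{HPJ}:
\[
 \|x_\eps-x_0\|=O(\eps),\qquad \|j_\eps-j_0\|=O(\eps).
\]

The normalization must enforce $x_\eps^*j_\eps=0$; rescaling alone is not
enough. For example, take
\[
 A_\eps=\begin{pmatrix}0&1\\ \eps&0\end{pmatrix},\qquad
 j_0=\begin{pmatrix}0\\1\end{pmatrix},\qquad
 u_1=\frac1{\sqrt{1+\eps}}\begin{pmatrix}1\\ \sqrt\eps\end{pmatrix}.
\]
Every multiple of $u_2$ is then at distance at least
$|u_1^*j_0|=\sqrt{\eps/(1+\eps)}$ from $j_0$. The assumption of a single block
is also needed. If $\lambda_0$ had two orthonormal eigenvectors, they would
satisfy Eqs.~\eqref{eq:schur} and~\eqref{eq:near} with $A_\eps=A_0$ and
$s_{12}=0$, and Eq.~\eqref{eq:algorithm} would be undefined.

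Finally, the iterations may be stopped once the two relations in
Eq.~\eqref{eq:schur} hold with $O(\eps)$ residuals, provided that $u_1,u_2$
are orthonormal and Eq.~\eqref{eq:near} holds. Indeed, if the residuals (left
side minus right side) are $r_1$ and $r_2$, then Eq.~\eqref{eq:schur} holds
exactly, with the same $s_{11},s_{12},s_{22}$, for the matrix
$A_\eps-r_1u_1^*-r_2u_2^*=A_0+O(\eps)$. Theorem~\ref{thm:main} applies to this
matrix, and the output is the same.

\section{Concluding remarks}

We have derived the accuracy theorem of~\cite{HPJ} from the three relations in
Eq.~\eqref{eq:components}. The square-root bound on the eigenvalue splitting,
which is an input to the original proof, is here a by-product: with
$\lambda_0=0$, we have $(s_{11}-s_{22})^2=4(\lambda_\eps^2-d)=O(\eps)$. For
larger blocks, it was proposed in~\cite{HPJ} to find a defective matrix near
the projected one by an SVD-based method. The Appendix shows that, when
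$\lambda_0$ has a single block, this step is not needed to come within
$O(\eps)$ of a Jordan chain of $A_0$.

\section*{Appendix}

Here we carry out the same argument for a block of any size. This is not
needed for Theorem~\ref{thm:main}. The vectors are those of Mailybaev's
formula~\cite[Eq.~(3.10)]{Mailybaev}, applied to $A_\eps$ and started from the
last Schur vector.

\begin{proposition}
Let the eigenvalue $\lambda_0$ of $A_0$ have a single Jordan block, of size
$N\ge2$, and let $\|A_\eps-A_0\|=O(\eps)$. Suppose that $A_\eps U=US$, where
$U=(u_1,\dots,u_N)$ has orthonormal columns and $S$ is upper triangular with
diagonal entries tending to $\lambda_0$. Put
$\lambda_\eps=\operatorname{trace}(S)/N$. Then
$\lambda_\eps=\lambda_0+O(\eps)$, and
\[
 (A_\eps-\lambda_\eps)^ku_N=(A_0-\lambda_0)^kv+O(\eps),\qquad 0\le k<N,
\]
for a vector $v=v(\eps)$ such that $(A_0-\lambda_0)^Nv=0$ and
$(A_0-\lambda_0)^{N-1}v$ stays away from zero.
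\end{proposition}

\begin{proof}
Take $\lambda_0=0$. Write $u_N=v+w$, with $v\in\ker A_0^N$ and $w$ in the
invariant complement $W$ on which $A_0$ is invertible. Let
$q(z)=z^N+\sum_{k<N}c_kz^k$ be the characteristic polynomial of $S$, so that
$c_k\to0$. By the Cayley--Hamilton theorem, $q(A_\eps)U=Uq(S)=0$. Hence
$q(A_0)u_N=O(\eps)$, and the two components of this relation give, as before,
\begin{equation}\label{eq:general}
 w=O(\eps),\qquad \sum_{k<N}c_kA_0^kv=O(\eps).
\end{equation}

Suppose that $A_0^{N-1}v\to0$ along a sequence $\eps\to0$, and let $(U_0,S_0)$
be a limit point of $(U,S)$ along it. Then $A_0U_0=U_0S_0$ with $S_0$ strictly
upper triangular, so $A_0^{N-1}$ annihilates the first $N-1$ columns of $U_0$.
By supposition it annihilates the last one too. This is impossible, since the
columns are orthonormal and $\dim\ker A_0^{N-1}=N-1$.

Thus $A_0^{N-1}v$ stays away from zero. Applying $A_0^{N-1},A_0^{N-2},\dots,I$
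in turn to the sum in Eq.~\eqref{eq:general} shows successively that
$c_0,c_1,\dots,c_{N-1}$ are $O(\eps)$. In particular,
$\lambda_\eps=-c_{N-1}/N=O(\eps)$. The remaining claim follows from
$A_\eps-\lambda_\eps=A_0+O(\eps)$ and $u_N=v+O(\eps)$.
\end{proof}

\end{document}
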